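# How Many Expert Labels Does Learning to Defer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deferral system either predicts on its own or hands the input to a human expert. Training one requires the expert's predictions, which are much scarcer than ground-truth labels. We determine how many are needed, up to logarithmic factors and with no assumption on the data or the expert. Suppose the best classifier-rejector pair has loss at most $\beta$ and defers with probability at most $\rho$, and the rejector class has VC dimension $d_{\mathcal R}$. No expert predictions are needed for excess loss $\epsilon$ when $\rho\lesssim\epsilon$ or $\rho\beta\lesssim\epsilon^2$. Otherwise the minimax number of queries is $\tilde\Theta(\rho\,d_{\mathcal R}(\beta+\epsilon)/\epsilon^2)$. A single batch of queries attains this bound, which involves neither a disagreement coefficient nor the complexity of the classifier. We also study learners that can optimize over classifiers and over rejectors only separately. A convex surrogate gives them twice the optimal loss with the same number of queries, and the factor two cannot be improved.

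## 1 Introduction

How much must we learn about a person before we can decide which cases to send to them? Consider a diagnostic model that will work alongside a particular clinician. The hospital may hold a large archive of cases with confirmed diagnoses, but each prediction from that clinician costs their time. Joint training of a classifier and a rejector, the rule that decides who predicts, normally asks for such a prediction on every training example [MS20].

Charusaie, Mozannar, Sontag and Samadi [CMSS22] began the theoretical study of this problem. They showed that training the classifier first and the rejector afterwards can lose accuracy, and they observed that joint training is harder to optimize and uses more expert data. They also gave an active learning algorithm. It assumes that some classifier-rejector pair makes no errors and that a known class describes the expert's errors exactly, and its query bound scales with a disagreement coefficient. They left the agnostic case open.

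We resolve that case, for learners that may combine several hypotheses. The key quantity is the *workload* $\rho$ of the optimal system, the fraction of inputs it defers. If we knew which inputs these were, we could concentrate our queries on them and save a factor of $\rho$. We show that ground-truth labels alone are enough to obtain this saving, for every class and every distribution. Our contributions are:

- **Optimal query complexity:** we give a one-batch algorithm that uses $\tilde O(\rho\,d_{\mathcal R}(\beta+\epsilon)/\epsilon^2)$ expert queries, and a matching lower bound for fully adaptive learners (Section 5).
- **Learning without the expert:** we show that the query complexity drops to zero once $\rho\beta\lesssim\epsilon^2$. This includes the entire realizable setting of [CMSS22] (Section 4).
- **The price of separate training:** we show that two is the best approximation factor obtainable efficiently from separate optimization oracles for the two classes. For such learners, expert labels are necessary even in the realizable setting (Section 6).

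## 2 Related Work

Learning to defer [MPZ18] extends classification with a reject option [Cho70]. The main approaches are staged training [RBC+19], consistent surrogates [MS20, CMSS22] and alternating minimization [ODG21]. Finding a good pair of halfspaces is NP-hard even when a perfect pair exists [MLW+23]. Non-convex surrogates that are consistent in the realizable case appear in [MLW+23, MMZ24].

Hemmer et al. [HTV+23] study scarce expert data empirically. Besides [CMSS22], the closest theoretical work is that of DeSalvo et al. [DMMZ25], who adapt importance-weighted active learning to deferral with several experts. They control a surrogate loss with a query bound proportional to a generalized disagreement coefficient. In ordinary active classification, Hanneke [Han25] removed such coefficients from the leading term of the query complexity. Some classes still require $\Omega(1/\epsilon)$ queries there, even without noise [HY15]. Our setting differs because the target is observed and only the expert's answer is hidden.

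Our main tool is multi-group learning [RY21]. Proposition 1 is an instance of its reduction to sleeping experts [FSSW97, BL20, TH22], and we prove it only to obtain the exact form that we need. What is new is its use, at many rejection costs, to decide where to query the expert. Our algorithm without queries is close in spirit to the selective classifiers of [GKKM20].

Earlier work builds abstaining classifiers from base learners through reliable learning [KKM12] and boosting [CDM16]. Oracle-efficient multi-group learners such as [GKR22] optimize over groups and hypotheses jointly. Okoroafor [Oko26] shows that such a joint oracle cannot in general be implemented from separate ones. Section 6 finds the exact approximation factor that separate oracles allow for deferral.

## 3 Problem Setting

Let $(X,Y,M)\sim\mu$, where $X$ is the input, $Y\in[K]$ is the target and $M$ is the expert's prediction. Deferring costs $C=\ell_{\exp}(X,Y,M)\in[0,1]$. Our upper bounds hold for any such cost, and our lower bounds use $C=\mathbb I_{M\ne Y}$.

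A *system* consists of a classifier $h$ and a rejector $r$, where $r(x)=1$ means deferral. Define its classifier error, deferral cost and workload by
$$A(h,r)=\Pr(h(X)\ne Y,\ r(X)=0),\qquad D(r)=\mathbb E[C\,r(X)],\qquad W(r)=\Pr(r(X)=1).$$
Its loss is $L(h,r)=A(h,r)+D(r)$.

We compete with the pairs in $\mathcal H\times\mathcal R$ and write $\mathrm{OPT}=\inf_{\mathcal H\times\mathcal R}L$. Let $d_{\mathcal R}\ge1$ be the VC dimension of $\mathcal R$, let $d_{\mathcal H}$ be that of the error sets $\{(x,y):h(x)\ne y\}$, and put $d=d_{\mathcal H}+d_{\mathcal R}$.

The learner sees $(x,y)$ for $n$ independent examples and may *query* the expert's cost on $q$ of them. Its output may lie outside $\mathcal H\times\mathcal R$ and may be randomized. We treat the randomness as an independent seed appended to $X$, which members of $\mathcal H$ and $\mathcal R$ ignore.

For $\beta,\rho\in[0,1]$, a learner is **$(\epsilon,\beta,\rho)$-competitive** if its output $(f,s)$ satisfies
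$$\mathbb E\,L(f,s)\le L(h,r)+\epsilon$$
for every $\mu$ and every $(h,r)\in\mathcal H\times\mathcal R$ with $L(h,r)\le\beta$ and $W(r)\le\rho$.

Throughout, $\epsilon\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in $d,q,1/\epsilon$ and $1/\delta$. In bounds on queries and on loss, these factors do not involve $d_{\mathcal H}$.

## 4 Learning Before Meeting the Expert

### 4.1 One Classifier for Every Rejector

The best classifier in $\mathcal H$ depends on the expert, because the expert determines which inputs the classifier keeps. A combination of classifiers can do well on all the regions $\{r=0\}$ at once. It can also abstain well at any fixed rejection cost $t$.

**Proposition 1.** *Let $\eta\in(0,1/4]$ and $t\in(0,1]$. There is $\xi=O\big((d\log(2n)+\log(2/\delta))/(\eta n)\big)$ such that each of the following can be learned from $n$ examples and no queries. Each guarantee holds with probability at least $1-\delta$, for all $(h,r)\in\mathcal H\times\mathcal R$ simultaneously.*

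*(a) A classifier $\hat h$ with $A(\hat h,r)\le(1+8\eta)A(h,r)+\xi$.*

*(b) A system $(f,s)$, with $f(x)\in\{h(x):h\in\mathcal H\}$, whose rejection loss $\ell_t=\mathbb I_{f(X)\ne Y}(1-s(X))+t\,s(X)$ satisfies*
$$\mathbb E[\ell_t\,(1-r(X))]\le(1+8\eta)A(h,r)+\xi,\tag{1}$$
$$\mathbb E[\ell_t\,r(X)]\le(1+8\eta)\,t\,W(r)+\xi.\tag{2}$$

Appendix A contains the proof. Inequality (1) says that $s$ rarely abstains where a good system predicts. Inequality (2) says that predicting where a good system defers causes few mistakes.

### 4.2 When No Queries Are Needed

If both effects are small, we can send every abstention to the expert without ever having observed them.

**Theorem 1.** *If $\rho\le\epsilon/2$ or $\rho\beta\le\epsilon^2/144$, there is an $(\epsilon,\beta,\rho)$-competitive learner that uses $\tilde O(d/\epsilon^2)$ examples and no expert queries.*

The proof is in Appendix B. Taking $\beta=0$ and $\rho=1$ shows that one system, trained without expert data, works for every expert who admits a perfect pair. It is essential here that the output may leave $\mathcal H\times\mathcal R$. A learner that must return a pair in the class can need $\Omega(d_{\mathcal R}/\epsilon)$ queries even when $\beta=0$ (Appendix D).

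## 5 Active Learning in the Agnostic Setting

### 5.1 Stratified Querying

We now apply Proposition 1 at rejection costs $1/2,1/4,\dots$ to split the inputs into strata. Ignoring $\epsilon$, inequality (1) shows that the stratum at cost $t$ has mass at most $\rho+\beta/t$, which may be large. However, inequality (2) shows that the optimal rejector can save at most $2t\rho$ there. We therefore only need to estimate its deferral cost on that stratum when this cost is below $\min\{\beta,2t\rho\}$. The variance of the estimate is governed by the product of the mass and the cost, and
$$(\rho+\beta/t)\cdot\min\{\beta,2t\rho\}\le3\rho\beta$$
for every $t$.

> **Algorithm 1: Stratified Querying**
>
> **Input:** $\epsilon,\delta$ and a budget $q\ge J$, where $J=\lceil\log_2(1/\epsilon)\rceil$. Set $t_j=2^{-j}$, $q_0=\lfloor q/J\rfloor$ and $\kappa=4\big(d_{\mathcal R}\log(2q_0+1)+\log(16J/\delta)\big)/q_0$. Every use of Proposition 1 takes fresh examples, with $\eta=\epsilon/16$ and $\xi\le\epsilon/2$.
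>
> 1. Learn $\hat h$ by Proposition 1(a).
> 2. For $j\in[J]$, apply Proposition 1(b) with classifier class $\{\hat h\}$ and cost $t_j$. Let $S_j$ be the set where the result abstains, and let $B_j=S_j\setminus\bigcup_{i<j}S_i$.
> 3. Draw a fresh pool with empirical measure $P_n$, and let $m_j=P_n(B_j)$. For each $j$ with $m_j>0$, query $q_0$ pool examples drawn uniformly, with replacement, from $B_j$.
> 4. For $r\in\mathcal R$, let $\hat D_j(r)$ be $m_j$ times the average of $C\,r(X)$ over these queries, or $0$ if $m_j=0$. Let $G_j(r)=P_n(\hat h\ne Y,\ r=1,\ B_j)$. Choose $r_j$ to maximize
> $$G_j(r)-\hat D_j(r)-\sqrt{m_j\kappa\hat D_j(r)}-m_j\kappa,$$
> and set $r_j\equiv0$ if the maximum is not positive.
>
> **Return:** $\hat h$ and $\hat r=\sum_j r_j\mathbb I_{B_j}$.

**Theorem 2.** *For every $\mathcal H$, $\mathcal R$ and $\mu$, Algorithm 1 uses $\tilde O(d/\epsilon^2)$ examples and at most $q$ queries. With probability at least $1-\delta$, every $(h,r)\in\mathcal H\times\mathcal R$ satisfies*
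$$L(\hat h,\hat r)\le L(h,r)+\tilde O\left(\sqrt{\frac{W(r)\,L(h,r)\,d_{\mathcal R}}{q}}+\frac{W(r)\,d_{\mathcal R}}{q}+\epsilon\right).$$

We prove this in Appendix C. The algorithm needs to know neither $\beta$ nor $\rho$. It chooses its queries before seeing any answer, so the same batch can be shown to each new expert. Up to logarithms, it uses no more ground-truth labels than ordinary agnostic learning.

The guarantee is especially simple when each consultation carries a fee. If $C\ge c$, then $W(r)\le L(h,r)/c$, and Theorem 2 gives the following.

**Corollary 1.** *If $C\ge c>0$ and $\gamma\in(0,1]$, then $\tilde O(d_{\mathcal R}/(c\gamma^2))$ queries suffice for loss at most $(1+\gamma)\mathrm{OPT}+\epsilon$, with probability at least $1-\delta$.*

This number is polylogarithmic in $1/\epsilon$. The exponential saving sought in [CMSS22] is thus available for multiplicative guarantees, without realizability, a model of the expert, or a bounded disagreement coefficient.

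### 5.2 Optimal Query Complexity

**Theorem 3.** *Suppose $\rho\ge1000\epsilon$ and $\rho\beta\ge1000\epsilon^2$, and let*
$$Q=\frac{\rho\,d_{\mathcal R}\,(\beta+\epsilon)}{\epsilon^2}.$$

*(a) For all classes, some $(\epsilon,\beta,\rho)$-competitive learner makes $\tilde O(Q)$ queries.*

*(b) For every value of $d_{\mathcal R}$ there are classes, with $|\mathcal H|=1$, for which every such learner needs $\Omega(Q)$ queries. This holds even if it knows the law of $(X,Y)$ and adaptively requests fresh predictions at points of its choice. If $1000\epsilon\le\beta\le\rho$, it holds for all classes with $d_{\mathcal R}\ge3$.*

*(c) If the expert labels only randomly drawn examples, the lower bound in (b) rises to $\Omega(Q/(\rho+\beta))$.*

Appendix D contains the proof. Theorems 1 and 3 cover all parameters, apart from constant factors in the location of the boundary between them. The transition is abrupt: near $\rho\beta=\epsilon^2$, the query complexity jumps from zero to order $\rho\,d_{\mathcal R}/\epsilon$. When $\beta\le\rho$, choosing the queries saves a factor of $\rho$ over random labeling, up to logarithms.

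## 6 Joint Learning from Separate Oracles

### 6.1 A Convex Surrogate

Proposition 1 searches over pairs $(h,r)$, which may be intractable. We now assume only that each component can be trained separately. Given points $x_i$ and real cost vectors $c_i$, an oracle for $\mathcal H$ returns a minimizer of $\sum_i c_i(h(x_i))$. An oracle for $\mathcal R$ is defined in the same way.

An *ensemble* $(\bar h,\bar r)$ is a mixture of classifiers together with a mixture of rejectors. Here $\bar h_y(x)$ is the weight of the classifiers that predict $y$, and $\bar r(x)$ is the weight of the rejectors that defer. We use the surrogate
$$\phi+2\bar r(x)\,C,\qquad\text{where}\quad\phi=\big(1-\bar h_y(x)-\bar r(x)\big)_+.\tag{3}$$
It is convex in the ensemble, and its expectation at a single pair is $A(h,r)+2D(r)$. The expert enters only through a linear term that does not involve the classifier.

**Proposition 2.** *Every ensemble can be decoded into a randomized system that, on each $(x,y)$, defers with probability at most $2\bar r(x)$ and predicts wrongly with probability at most $\phi$.*

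Our algorithm first minimizes $\mathbb E\phi$ under a workload constraint, without the expert. It then queries the expert where the decoded system defers, and minimizes (3) on that region.

**Theorem 4.** *Let $\rho\in[\epsilon,1]$. There is a polynomial-time algorithm that uses $O(\epsilon^{-4})$ calls to the two oracles, $\tilde O(d/\epsilon^2)$ examples and one batch of $q$ queries, with the following guarantee. With probability at least $1-\delta$, for every $(h,r)\in\mathcal H\times\mathcal R$ with $W(r)\le\rho$, its output has $W(s)\le2\rho+8\epsilon$ and*
$$L(f,s)\le2L(h,r)+\tilde O\left(\sqrt{\frac{\rho\,L(h,r)\,d_{\mathcal R}}{q}}+\frac{\rho\,d_{\mathcal R}}{q}+\epsilon\right).$$

Both statements are proved in Appendix E.

### 6.2 Limits of Separate Training

A *black-box learner* accesses the classes only through separate oracles. We now allow each call to minimize an arbitrary function over one class and to return a full description of the minimizer. This model includes staged training, alternating minimization and boosting one component at a time, under any surrogate.

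**Theorem 5.** *Fix $\gamma\in(0,1)$ and let $b$ be sufficiently large. For every $n$ and every $\epsilon\le1/4$ there is a finite domain on which the following holds. For each black-box learner with $n$ examples and at most $2^{b/2}$ oracle calls, there are instances with binary labels and $|\mathcal H|,|\mathcal R|\le2^b$ as follows.*

*(a) On one instance its expected loss exceeds $(2-\gamma)\mathrm{OPT}+\gamma/5$, even if it queries every example.*

*(b) If it makes at most $b/(16\epsilon)$ queries, then on another instance $\mathrm{OPT}=0$ and its expected loss exceeds $\epsilon$.*

The proof is in Appendix F. Part (a) shows that the factor two in Theorem 4 is optimal. Part (b) shows that expert labels can be needed for purely computational reasons. On realizable instances with classes of size $2^b$, an unrestricted learner needs none, while an efficient black-box learner needs $\tilde\Theta(b/\epsilon)$.

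## 7 Discussion

The amount of expert data needed for deferral is governed by the complexity of the rejector and by the loss and workload of the best system. Ground-truth labels suffice to learn a complementary classifier and to decide where the expert should be tested.

Several limitations remain. Our query bounds are tight only up to logarithmic factors, and our systems are randomized combinations of hypotheses. Theorem 5 concerns black-box learners, so it leaves room for better algorithms for specific classes. We have not evaluated the algorithms empirically. It would be useful to know whether the confidence scores of trained networks satisfy (1) and (2) well enough to define the strata in practice.

# Appendix

## Conventions

Our algorithms replace each example's cost by a Bernoulli variable with mean $C$. This changes no system's loss, so we may assume $C\in\{0,1\}$.

We use the relative deviation bound of Vapnik and Chervonenkis [BBL05, Theorem 5.1]. Take a class of sets with growth function $\Pi$ and $N$ independent samples, and put $\kappa=4(\log\Pi(2N)+\log(8/\delta))/N$. With probability at least $1-\delta$, every set $E$ in the class satisfies
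$$|P(E)-P_N(E)|\le\sqrt{\kappa\min\{P(E),P_N(E)\}}+\kappa.\tag{4}$$
A class of VC dimension $v$ has $\Pi(N)\le(N+1)^v$.

## A Proof of Proposition 1

We start with finitely many *specialists* $(g_i,a_i)$. Specialist $i$ is awake when $g_i(x)=1$, and then recommends the action $a_i(x)$. Let $\ell(a,y)\in[0,1]$ be a loss.

**Lemma 1.** *Given $N$ specialists, $n$ examples and $\eta\in(0,1/4]$, one can learn a randomized rule $\pi$ such that, with probability at least $1-\delta$, for all $i$,*
$$\mathbb E[g_i(X)\ell(\pi(X),Y)]\le(1+8\eta)\,\mathbb E[g_i(X)\ell(a_i(X),Y)]+\frac{6\log(2N/\delta)}{\eta n}.$$

*Proof.* Start with unit weights. In round $\tau$, the rule $\pi_\tau$ follows an awake specialist chosen in proportion to its weight, and takes a default action if none is awake. Let
$$u_{i\tau}=g_i(x_\tau)\,\ell(\pi_\tau(x_\tau),y_\tau),\qquad v_{i\tau}=g_i(x_\tau)\,\ell(a_i(x_\tau),y_\tau),$$
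where the first loss is averaged over the rule's choice. Multiply weight $i$ by $1+\eta(u_{i\tau}-v_{i\tau})$.

This update preserves the total weight, so no weight exceeds $N$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/4$, and $(u-v)^2\le u+v$ on $[0,1]^2$,
$$(1-\eta)\sum_\tau u_{i\tau}\le(1+\eta)\sum_\tau v_{i\tau}+\frac{\log N}{\eta}.$$

Any variable $z\in[0,1]$ satisfies $\mathbb Ee^{-\eta z}\le e^{-\eta(1-\eta)\mathbb Ez}$ and $\mathbb Ee^{\eta z}\le e^{\eta(1+\eta)\mathbb Ez}$. Apply these bounds conditionally in each round, followed by Markov's inequality and a union bound. Write $\mathbb E_\tau$ for expectation given the earlier rounds, and $\Lambda=\log(2N/\delta)$. With probability at least $1-\delta$, for all $i$,
$$(1-\eta)\sum_\tau\mathbb E_\tau u_{i\tau}\le\sum_\tau u_{i\tau}+\frac\Lambda\eta,\qquad\sum_\tau v_{i\tau}\le(1+\eta)\,n\,\mathbb Ev_{i1}+\frac\Lambda\eta.$$
Combining the three inequalities gives
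$$(1-\eta)^2\sum_\tau\mathbb E_\tau u_{i\tau}\le(1+\eta)^2\,n\,\mathbb Ev_{i1}+3\Lambda/\eta.$$
Let $\pi$ follow $\pi_\tau$ for a uniformly random $\tau$. The claim follows because $(1+\eta)^2/(1-\eta)^2\le1+8\eta$ and $3/(1-\eta)^2\le6$. ∎

*Proof of Proposition 1.* On the first half of the sample, keep one representative $(h',r')$ for each pattern of values of $(\mathbb I_{h(x)\ne y},r(x))$. There are at most $(n+1)^d$ representatives. The set on which a pair's values differ from those of its representative has empirical measure zero. Such difference sets have growth function at most $(N+1)^{2d}$. By (4), they all have probability $O((d\log(2n)+\log(2/\delta))/n)$, except with probability $\delta/2$.

Apply Lemma 1 to the second half, with confidence parameter $\delta/2$. The actions are the labels, with the 0-1 loss, and an abstention $\bot$, with loss $t$. The default action is $h_0(x)$ for a fixed $h_0\in\mathcal H$. For (a), use the specialists $(1-r',h')$. For (b), add the specialists $(r',\bot)$. This proves the claims for the representatives. Passing to an arbitrary pair changes each expectation by at most the probability of the difference set, which $\xi$ absorbs. ∎

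## B Proof of Theorem 1

Take $\delta=\epsilon/4$, so that failure contributes at most $\epsilon/4$ to the expected loss. Fix $(h,r)$ with $L(h,r)\le\beta$ and $W(r)\le\rho$.

If $\rho\le\epsilon/2$, use Proposition 1(a) with $\eta=\epsilon/64$ and $\xi\le\epsilon/8$, and never defer. The loss is at most $A(\hat h,r)+\rho\le L(h,r)+3\epsilon/4$.

Otherwise, use Proposition 1(b) with $t=\epsilon/(12\rho)$, $\eta=1/4$ and $\xi\le\epsilon^2/52$, and return $(f,s)$. Where $r=0$, the loss of this system is at most $\ell_t/t$. Where $r=1$, it is at most $\ell_t+C$. By (1) and (2),
$$L(f,s)\le\frac{3\beta+\xi}{t}+3t\rho+\xi+D(r)\le D(r)+\frac{36\rho\beta}{\epsilon}+\frac\epsilon4+\frac{13\xi}{\epsilon}\le L(h,r)+\frac{3\epsilon}4.$$
Both cases need $\tilde O(d/\epsilon^2)$ examples. ∎

## C Proof of Theorem 2

The proof has three steps: we bound the strata, bound the regret in each, and add up.

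**Step (i): the strata.** Let $Z=\mathbb I_{\hat h(X)\ne Y}$, and let $D_j(r)=P_n(C=1,\ r=1,\ B_j)$ be the deferral cost on the whole pool, including unqueried examples. With $\tilde O(d/\epsilon^2)$ examples, the following event has probability at least $1-\delta/2$: every use of Proposition 1 succeeds, and by (4), all $m_j$, $G_j(r)$ and $D_j(r)$ are within $\epsilon$ of their population values.

Fix $(h,r)$, and write $\rho=W(r)$, $L=L(h,r)$ and $\lambda=L+3\epsilon$. Proposition 1 gives
$$A(\hat h,r)\le A(h,r)+\epsilon,\qquad t_j\Pr(S_j,\ r=0)\le A(h,r)+2\epsilon,\tag{5}$$
$$\Pr(Z=1,\ r=1,\ X\notin S_j)\le t_j\rho+\epsilon.\tag{6}$$
Inequality (6) also holds for $S_0=\emptyset$ and $t_0=1$. Since $B_j\subseteq S_j\setminus S_{j-1}$,
$$m_j\le\rho+\lambda/t_j,\qquad G_j(r)\le2t_j\rho+2\epsilon,\qquad D_j(r)\le\lambda.\tag{7}$$

**Step (ii): one stratum.** Given the pool, the queries in $B_j$ are independent draws from $P_n(\cdot\mid B_j)$. Put $a=m_j\kappa$. By (4), with probability at least $1-\delta/2$, for all $j$ and all $r'\in\mathcal R$,
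$$D_j(r')\le\hat D_j(r')+\sqrt{a\hat D_j(r')}+a\le D_j(r')+2\sqrt{aD_j(r')}+3a.$$
The choice of $r_j$ therefore ensures that
$$G_j(r_j)-D_j(r_j)\ge\max\Big\{0,\ G_j(r)-D_j(r)-2\sqrt{aD_j(r)}-3a\Big\}.$$
Define the regret $\Delta_j=[G_j(r)-D_j(r)]-[G_j(r_j)-D_j(r_j)]$.

If $D_j(r)\ge G_j(r)$, then $\Delta_j\le0$. If $t_j\rho\le\epsilon$, then $\Delta_j\le G_j(r)\le4\epsilon$. In the remaining case $D_j(r)\le G_j(r)\le4t_j\rho$, and (7) gives
$$m_jD_j(r)\le\rho\lambda+\frac\lambda{t_j}\cdot4t_j\rho=5\rho\lambda,$$
$$\min\{G_j(r),3a\}\le3\rho\kappa+\min\{4t_j\rho,\ 3\lambda\kappa/t_j\}\le3\rho\kappa+\sqrt{12\rho\lambda\kappa}.$$
Hence
$$\Delta_j\le2\sqrt{aD_j(r)}+\min\{G_j(r),3a\}\le8\sqrt{\rho\lambda\kappa}+3\rho\kappa.$$
Since $\sqrt{3\epsilon\rho\kappa}\le\epsilon+\rho\kappa$, in all three cases
$$\Delta_j\le8\sqrt{\rho L\kappa}+11\rho\kappa+8\epsilon.$$

**Step (iii): summation.** Every rejector $s$ satisfies $L(\hat h,s)=\mathbb EZ-\mathbb E[(Z-C)s(X)]$. Thus stratum $B_j$ contributes at most $\Delta_j+4\epsilon$ to $L(\hat h,\hat r)-L(\hat h,r)$. Outside the strata $\hat r=0$, and (6) bounds the contribution by $t_J\rho+\epsilon\le2\epsilon$. Finally, $L(\hat h,r)\le L+\epsilon$ by (5). Therefore
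$$L(\hat h,\hat r)\le L+J\big(8\sqrt{\rho L\kappa}+11\rho\kappa+15\epsilon\big).$$
The events used do not depend on $(h,r)$, and $\kappa=\tilde O(d_{\mathcal R}/q)$. ∎

## D Proof of Theorem 3

Part (a) follows from Theorem 2, with $\delta=\epsilon/2$ and with its accuracy parameter reduced by a logarithmic factor.

The lower bounds use $k$ rows of $m\ge2$ cells each. Row $i$ has a special cell $\sigma_i$, and these are independent and uniform. A query to a cell returns a fresh Bernoulli variable, with mean $p_1$ if the cell is special and $p_0$ otherwise. Write $\mathrm{kl}=\mathrm{KL}(\mathrm{Ber}(p_0)\,\|\,\mathrm{Ber}(p_1))$.

**Lemma 2.** *Suppose an adaptive algorithm makes at most $km/(500\,\mathrm{kl})$ queries in expectation and outputs, for each row $i$, a set $T_i$ of at most $m/2$ cells. Then the expected number of rows with $\sigma_i\notin T_i$ is at least $0.3k$.*

*Proof.* Fix $i$, let $N_i$ count the queries to row $i$, and put $u=m/(50\,\mathrm{kl})$. Modify the algorithm so that it stops with $T_i=\emptyset$ just before $N_i$ would exceed $u$. Let $P_j$ be the law of the modified run given $\sigma_i=j$, and let $P_0$ be its law when row $i$ has no special cell.

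The chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le u\cdot\mathrm{kl}$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_jP_j(j\in T_i)\le\frac1m\sum_jP_0(j\in T_i)+\sqrt{\frac{u\cdot\mathrm{kl}}{2m}}\le0.6.$$
The original algorithm therefore has $\Pr(\sigma_i\in T_i)\le0.6+\mathbb EN_i/u$. These bounds sum to at most $0.7k$. ∎

We now turn the cells into inputs, with $k=d_{\mathcal R}$. Each cell has mass $w$. On a cell, $Y=2$ with probability $\theta\le1/4$, and $Y=1$ otherwise. The expert errs with probability $p_0$ or $p_1$, independently of $Y$. The remaining mass lies on one extra point, where $Y=M=1$ and no member of $\mathcal R$ defers. The class $\mathcal H$ contains only the constant classifier $1$. The law of $(X,Y)$ does not depend on $\sigma$. Within a row, let $a_j$ be the probability that the learned system defers on cell $j$.

**Case $\beta\ge1000\epsilon$.** Set
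$$m=1+\lceil\beta/\rho\rceil,\quad w=\frac\rho{3k},\quad\theta=\frac\beta{4m\rho},\quad\Delta=\frac{12\epsilon}\rho,\quad p_0=\theta+\Delta,\quad p_1=\theta-\Delta.$$
The cells have total mass at most $(2\rho+\beta)/3\le1$. Also $m\le2+\beta/\rho\le\beta/(96\epsilon)$, so $\Delta\le\theta/2$.

Let $\mathcal R$ consist of the rejectors that defer on exactly one cell per row. Its VC dimension is $k$. Deferring on the special cells gives workload $\rho/3$ and loss at most $\theta m\rho/3\le\beta$. Relative to this pair, the excess loss in row $i$ is at least
$$w\Delta\Big(1-a_{\sigma_i}+\sum_{j\ne\sigma_i}a_j\Big).$$
Let $T_i$ consist of one cell with the largest $a_j$. If $\sigma_i\notin T_i$, the excess is at least $w\Delta$. A learner within the budget of Lemma 2 therefore has expected excess at least $0.3kw\Delta=1.2\epsilon$, so it fails for some $\sigma$. Since
$$\mathrm{kl}\le\frac{4\Delta^2}{p_1(1-p_1)}\le\frac{11\Delta^2}\theta,$$
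that budget is $\Omega(km\theta/\Delta^2)=\Omega(k\rho\beta/\epsilon^2)=\Omega(Q)$.

If $\beta\le\rho$, then $m=2$. Given any classes with $d_{\mathcal R}\ge3$, take $k=\lfloor(d_{\mathcal R}-1)/2\rfloor$ and place the construction on $2k+1$ points shattered by $\mathcal R$. Let $h_0(x)$ play the role of label $1$, for any $h_0\in\mathcal H$. The same bound follows.

**Case $\beta<1000\epsilon$.** Let $m$ be the largest even integer at most $\rho/(15\epsilon)$, so that $m\ge\rho/(30\epsilon)$. Set
$$w=\frac\rho{km},\qquad\theta=\frac1{2m},\qquad p_0=0,\qquad p_1=\frac12.$$
Let $\mathcal R$ consist of the rejectors that defer on all but one cell per row. Its VC dimension is again $k$. Keeping the special cells gives workload at most $\rho$ and loss $\rho/(2m^2)\le450\epsilon^2/\rho\le\beta$. The excess loss in row $i$ is at least
$$w\Big(a_{\sigma_i}\big(\tfrac12-\theta\big)+\theta\sum_{j\ne\sigma_i}(1-a_j)\Big).$$
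Let $T_i$ consist of the $m/2$ cells with the smallest $a_j$. If $\sigma_i\notin T_i$, the excess is at least $w\big(a_{\sigma_i}/4+(1-a_{\sigma_i})/4\big)=w/4$. A learner within the budget of Lemma 2 has expected excess at least $0.3\rho/(4m)>\epsilon$. Here $\mathrm{kl}=\log2$, so the budget is $\Omega(k\rho/\epsilon)=\Omega(Q)$. This proves (b).

For (c), the cells have total mass at most $\rho+\beta$ in both cases. Thus $q$ random expert labels make at most $q(\rho+\beta)$ queries to cells in expectation, and Lemma 2 applies as before. ∎

**Learners that return a pair in the class.** To prove the claim after Theorem 1, let $\epsilon\le1/16$ and take $m=2$, $w=1/(2k)$, $\theta=0$, $p_0=0$ and $p_1=8\epsilon$. Let $\mathcal R$ defer on exactly one cell per row, so that $\mathrm{OPT}=0$. Let $T_i$ be the cell that the output keeps. Each row with $\sigma_i\notin T_i$ costs $8\epsilon w$, so the expected loss within the budget of Lemma 2 is at least $1.2\epsilon$. Since $\mathrm{kl}\le16\epsilon$, that budget is $\Omega(k/\epsilon)$.

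## E Proofs of Proposition 2 and Theorem 4

*Proof of Proposition 2.* Fix $x$. If $\bar r\ge1/2$, always defer. Otherwise, defer with probability $2\bar r$ and give each label $y$ probability at least
$$p_y=\min\{1-2\bar r,\ (\bar h_y-\bar r)_+\}.$$
This is possible provided $\sum_yp_y\le1-2\bar r$. That is immediate if at most one $p_y$ is positive. If at least two are positive, it follows from $\sum_y\bar h_y=1$. When the target is $y$, the probability of a wrong prediction is at most $1-2\bar r-p_y\le(1-\bar h_y-\bar r)_+$. ∎

**Lemma 3.** *Let $\Psi(v)=u_0(v)+\sum_{i\ge1}c_i\,(u_i(v))_+$, where each $u_i$ is affine in the values of the ensemble $v$ on a finite sample. Suppose that $|u_i|\le2$ and $c_i\ge0$ for $i\ge1$, and that $\sum_ic_i\le B$. Then $T$ calls to each oracle suffice to minimize $\Psi$ to within $2B/\sqrt T$.*

*Proof.* We have $\Psi(v)=\max_\lambda F(v,\lambda)$, where $F=u_0+\sum_ic_i\lambda_iu_i$ and $\lambda_i\in[0,1]$. In round $\tau$, let $v_\tau$ minimize $F(\cdot,\lambda_\tau)$. This affine function is a sum of a function of $\bar h$ and a function of $\bar r$, so one call to each oracle minimizes it.

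Update each $\lambda_i$ by projected online gradient ascent on the gain $\lambda_iu_i(v_\tau)$, with step $1/(2\sqrt T)$. Its regret is at most $2\sqrt T$ [Zin03]. The average $\bar v$ of the $v_\tau$ then satisfies
$$\Psi(\bar v)\le\frac1T\sum_\tau F(v_\tau,\lambda_\tau)+\frac{2B}{\sqrt T}\le\min_v\Psi(v)+\frac{2B}{\sqrt T}.\qquad∎$$

*Proof of Theorem 4.* We use two independent pools. The function $1-\bar h_y(x)-\bar r(x)$ lies in the convex hull of the functions $\mathbb I_{h(x)\ne y}-r(x)$. Neither convex hulls nor 1-Lipschitz maps increase Rademacher complexity [MRT18]. Hence, for any fixed set $S$, a pool of size $\tilde O(d/\epsilon^2)$ estimates the means of $\mathbb I_S\phi$, $\bar r$, $\mathbb I_S\bar rC$ and $\mathbb I_S$ to within $\epsilon$, uniformly over ensembles, with probability at least $1-\delta/3$.

Fix $(h,r)$ with $W(r)\le\rho$, and abbreviate its error, cost and loss by $A,D,L$.

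**Step (i): without the expert.** On the first pool, use Lemma 3 to minimize
$$\mathbb E_n\phi+\epsilon^{-1}\big(\mathbb E_n\bar r-\rho-\epsilon\big)_+$$
to within $\epsilon$. This takes $O(\epsilon^{-4})$ calls. The pair $(h,r)$ has value at most $\min\{1,A+\epsilon\}$. The solution therefore has $\mathbb E\phi\le A+3\epsilon$ and $\mathbb E\bar r\le\rho+4\epsilon$.

Decode it by Proposition 2, and let $S$ be the set where it defers. Then $\Pr(S)\le2\rho+8\epsilon$, and its mistakes outside $S$ have probability at most $A+3\epsilon$.

**Step (ii): with the expert.** On the second pool, let $m=P_n(S)\le11\rho$, and query $q$ examples drawn uniformly with replacement from $S$. Let $\hat D(\bar r)$ be $m$ times their average of $\bar rC$, or $0$ if $m=0$. Minimize $\mathbb E_n[\mathbb I_S\phi]+2\hat D(\bar r)$ to within $\epsilon$, and let $V$ be the value attained.

Apply (4) to the queries with confidence parameter $\delta/3$, and put $a=m\kappa=\tilde O(\rho\,d_{\mathcal R}/q)$. This gives $\hat D(r)\le D+\epsilon+\sqrt{a(D+\epsilon)}+a$, so
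$$V\le A+2D+O\big(\sqrt{aL}+a+\epsilon\big).$$
By (4) and Jensen's inequality, every mixture of rejectors satisfies
$$\mathbb E_n[\mathbb I_S\bar rC]\le\hat D(\bar r)+\sqrt{a\hat D(\bar r)}+a.$$
The solution has $\hat D(\bar r)\le V$, and hence
$$\mathbb E\big[\mathbb I_S(\phi+2\bar rC)\big]\le V+2\sqrt{aV}+2a+3\epsilon\le A+2D+O\big(\sqrt{aL}+a+\epsilon\big).$$

The output follows the first decoded system outside $S$. Inside $S$ it follows the second, decoded with an independent seed. Its workload is at most $\Pr(S)$, and its loss is at most $2A+2D+O(\sqrt{aL}+a+\epsilon)$. ∎

## F Proof of Theorem 5

Let $X$ be uniform on a domain of size $V$. Terms written $o(1)$ vanish as $V\to\infty$, uniformly over learners. Put $N=2^b$ and $T=2^{b/2}$.

Draw independent uniformly random binary functions $h^*$ and $r^*$, and set
$$Y=h^*(X)\oplus r^*(X),\qquad M=Y\oplus e(X).$$
Given $h^*$ and $r^*$, the bits $e(x)$ are independent across $x$. For $p\le1/2$ we consider two laws:

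- Under $P_0$, $e(x)\sim\mathrm{Ber}(p)$.
- Under $P_1$, $e(x)\sim\mathrm{Ber}(2p)$ if $r^*(x)=0$, and $e(x)=0$ otherwise.

The pair $(h^*,r^*)$ has expected loss $p/2$ under $P_0$ and loss zero under $P_1$.

The class $\mathcal H$ is a list of $N-1$ independent uniformly random functions, with $h^*$ inserted at a uniformly random position. The class $\mathcal R$ is built from $r^*$ in the same way. The oracles break ties by position.

In the *blind run* of the learner, both oracles omit the inserted entries. Let $E$ be the event that, for some call in the blind run, the true oracle would select the inserted entry. Outside $E$, the true run and the blind run coincide.

**Step (i): the blind run has loss about $p$ or more.** Under either law, the label and the bit $e(x)$ at points outside the sample are independent across points and independent of the blind output. At each such point, predicting has expected loss $1/2$ and deferring has expected loss $p$. By Hoeffding's inequality, the blind output has loss at least $p-o(1)$ with probability $1-o(1)$. The true output therefore satisfies
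$$\mathbb EL\ge p\,(1-\Pr(E))-o(1).\tag{8}$$

**Step (ii): the law $P_0$.** Consider the run in which only the $\mathcal R$-oracle omits its inserted entry. The function $h^*$ is independent of the labeling $h^*\oplus r^*$ and of $e$. Its position is therefore uniform, given the list $\mathcal H$ and everything else that determines this run. So it is selected with probability at most $T/N$. Until it is selected, this run agrees with the blind run. The same argument applies to $r^*$, which gives $P_0(E)\le2T/N$.

Take $p=1/2$. By (8),
$$\mathbb E\big[L-(2-\gamma)\mathrm{OPT}\big]\ge\gamma/4-T/N-o(1).$$
This exceeds $\gamma/5$ for large $b$ and $V$, so some instance satisfies (a).

**Step (iii): the law $P_1$.** Take $p=2\epsilon$. The event $E$ depends on $e$ only through the at most $q$ bits revealed in the blind run, and all other variables have the same law under $P_0$ and $P_1$. Let $\Lambda$ be the likelihood ratio of the revealed bits, given those other variables.

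Each newly revealed bit has mean $p$ under $P_0$, and mean $0$ or $2p$ under $P_1$. Its factor in $\Lambda$ therefore has conditional second moment $1+p/(1-p)\le1+2p$ under $P_0$. For $q\le b/(16\epsilon)$, this gives $\mathbb E_0\Lambda^2\le e^{2pq}\le e^{b/4}$. By the Cauchy–Schwarz inequality,
$$P_1(E)\le\sqrt{e^{b/4}\cdot2\cdot2^{-b/2}}\le\frac14$$
for large $b$. Now (8) gives $\mathbb EL\ge3\epsilon/2-o(1)>\epsilon$ for large $V$, so some instance satisfies (b). ∎
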